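# A Short Proof of Strong Convergence for an Inertial Mann-Type Subgradient Extragradient Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of [1] for a pseudomonotone variational inequality coupled with a fixed point problem in a $p$-uniformly convex, uniformly smooth Banach space. The cost operator is $(p-1)$-Lipschitz and weakly sequentially continuous, the mapping is quasi-Bregman nonexpansive, and a common solution exists. We also require that the mapping be demiclosed at $0$ and that the Mann weights stay away from $1$. The original proof uses these two conditions without listing them, and we show that the theorem is false without either. Our proof derives one inequality from the three-point identity and examines it at the steps that make little progress. It needs no preliminary boundedness argument, no lemma on real sequences and no gauge of uniform convexity.

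## 1. Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set, and $A:E\to E^*$ an operator. The variational inequality problem asks for a point of
$$VI(C,A)=\{x\in C:\ \langle Ax,u-x\rangle\ge0\ \text{ for all }u\in C\}.$$
We seek such a point in the fixed point set $F(T)$ of a mapping $T:E\to E$.

Korpelevich's extragradient method [2] projects onto $C$ twice per step. Censor, Gibali and Reich [3] showed that the second projection can be taken onto a half-space. Strong convergence is obtained by pulling the iterates towards an anchor, following Halpern [4]. Kraikaew and Saejung [5] did this for the method of [3] in Hilbert spaces. Anchored iterations for relatively nonexpansive mappings in Banach spaces were treated by Nilsrakoo and Saejung [6] and by Aoyama, Kimura and Kohsaka [7]. The method of [1] anchors at the origin and includes inertia, an adaptive step size and a Mann step.

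The usual convergence proof for such methods has three stages. One bounds the iterates by induction, derives a recursion $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n$, and then appeals to results on real sequences. These are either Xu's lemma [8] with Maingé's case distinction [9], or the lemma of Saejung and Yotkaew [10], which combines them. For pseudomonotone operators, a further approximation argument identifies the weak cluster points (see [11] and [12, Lemma 8.1]). The proof in [1] quotes both its sequence lemma and its cluster point lemma. Recently, Barros, Behling, Guigues and Santos [13, Lemma 3.1] gave an elementary sequence lemma for Halpern iterations in $\mathbb R^n$, proved by separate arguments for the lower and upper limits.

In this paper the three stages are replaced by one argument. Let $d_n$ be the Bregman distance between the minimum-norm solution and the $n$th iterate, and let $\beta_n=\alpha_n/(1-\alpha_n)$, where $\alpha_n$ is the anchoring weight. Infinitely many steps decrease $d_n$ by less than $\varepsilon\beta_n$. One inequality shows that all sufficiently late steps of this kind end with $d_{n+1}\le2\varepsilon$. The other steps decrease $d_n$, so convergence follows. We also identify the cluster points by a direct argument. This proves [1, Theorem 1], with its two tacit hypotheses made explicit in Assumption 1. The only results quoted are basic facts about duality mappings and Bregman distances and projections.

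## 2. Preliminaries

Let $1<q\le2\le p<\infty$ with $1/p+1/q=1$, and let $E$ be $p$-uniformly convex and uniformly smooth. The duality mapping $J=J_E^p$ is determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The Bregman distance is
$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p .$$
Expanding the definition gives the three-point identity
$$\Delta(x,y)=\Delta(x,u)+\Delta(u,y)+\langle Ju-Jy,x-u\rangle. \tag{1}$$

We use the following standard facts (see [14,15]), which are also taken as background in [1].

**(F1)** The space $E$ is reflexive. The mapping $J:E\to E^*$ is a bijection with inverse $J^q_{E^*}$, and it is uniformly norm-to-norm continuous on bounded sets.

**(F2)** There is a constant $\tau=\tau_p>0$ such that, for all $x,y\in E$,
$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2}$$

**(F3)** If $K\subset E$ is nonempty, closed and convex, then $\Delta(\cdot,x)$ has a unique minimizer $\Pi_Kx$ on $K$, and
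$$\langle Jx-J\Pi_Kx,\ u-\Pi_Kx\rangle\le0\qquad(u\in K). \tag{3}$$
In particular, $\Pi_K0$ is the element of $K$ of least norm.

**Definition 1.** A mapping $T:E\to E$ with $F(T)\neq\emptyset$ is *quasi-Bregman nonexpansive* if $\Delta(z,Tx)\le\Delta(z,x)$ for all $z\in F(T)$ and $x\in E$. It is *demiclosed at $0$* if $u_n\rightharpoonup u$ and $\|u_n-Tu_n\|\to0$ imply $Tu=u$.

**Definition 2.** An operator $A:E\to E^*$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *weakly sequentially continuous* if $u_n\rightharpoonup u$ implies $Au_n\rightharpoonup Au$.

## 3. Main Results

**Assumption 1.**

- **(C1)** $E$ is as in Section 2, and $C\subset E$ is nonempty, closed and convex.
- **(C2)** $A:E\to E^*$ is pseudomonotone on $C$ and $(p-1)$-Lipschitz: for some $L>0$, $\|Ax-Ay\|\le L\|x-y\|^{p-1}$ on $E$.
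- **(C3)** $A$ is weakly sequentially continuous.
- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\mu_n=o(\alpha_n)$, and $0<a\le\delta_n\le b<1$.
- **(C5)** $T:E\to E$ is quasi-Bregman nonexpansive and demiclosed at $0$.
- **(C6)** $\Gamma:=VI(C,A)\cap F(T)\ne\emptyset$.

Demiclosedness and the bound $b<1$ are not printed in Assumption 1 of [1]. The proof there uses the first when it invokes its Definition 2, and the second to obtain its equation (26). Section 4 shows that neither can be omitted.

As stated in [1], $\Gamma$ is closed and convex. Indeed,
$$F(T)=\bigcap_{x\in E}\{z:\Delta(z,Tx)\le\Delta(z,x)\},\qquad VI(C,A)=\bigcap_{u\in C}\{z\in C:\langle Au,u-z\rangle\ge0\},$$
and each inequality is a continuous affine condition on $z$. The inclusions $\subset$ follow from Definitions 1 and 2. For $\supset$, take $x=z$ in the first formula. In the second, replace $u$ by $z+t(u-z)$, divide by $t$ and let $t\downarrow0$.

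> **Algorithm 1** (Algorithm 3 of [1]).
>
> **Initialization:** Take $x_0,x_1\in E$, $\mu\in(0,\tau)$ and $\lambda_1>0$.
>
> **(Step 1)** Choose $\theta_n\ge0$ with $\theta_n\|Jx_n-Jx_{n-1}\|\le\mu_n$.
>
> **(Step 2)** Put
> $$y_n=J^{-1}\big((1-\alpha_n)[Jx_n+\theta_n(Jx_n-Jx_{n-1})]\big),\qquad w_n=\Pi_CJ^{-1}(Jy_n-\lambda_nAy_n).$$
>
> **(Step 3)** With $T_n=\{y\in E:\langle Jy_n-\lambda_nAy_n-Jw_n,\ y-w_n\rangle\le0\}$, put
> $$v_n=\Pi_{T_n}J^{-1}(Jy_n-\lambda_nAw_n),\qquad x_{n+1}=J^{-1}\big((1-\delta_n)Jv_n+\delta_nJTv_n\big).$$
> With $\sigma_n=\|y_n-w_n\|^p+\|v_n-w_n\|^p$ and $\kappa_n=\langle Ay_n-Aw_n,v_n-w_n\rangle$, put
> $$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu\sigma_n/(q\kappa_n)\}&\text{if }\kappa_n>0,\\ \lambda_n&\text{otherwise.}\end{cases}$$

By (3), $C\subset T_n$, so $v_n$ is well defined. Step 1 allows every choice of $\theta_n$ allowed in [1], and $q=\min\{p,q\}$. The projections are written $P_C$ and $P_{T_n}$ in [1], where they are likewise used through (3). The term $Jw_n$ in $T_n$ is misprinted there as $w_n$. We omit the stopping test, since the theorem concerns infinite sequences.

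Define the residual
$$r_n=\sigma_n+\|x_{n+1}-v_n\|^p+\|x_{n+1}-Tv_n\|^p .$$

**Lemma 1.** *Under Assumption 1, $\inf_n\lambda_n>0$, and there are $c>0$ and $N$ such that*
$$\Delta(z,x_{n+1})+c\,r_n\le\Delta(z,y_n)\qquad(z\in\Gamma,\ n\ge N). \tag{4}$$

**Proof.** By (C2), $\kappa_n\le L\|y_n-w_n\|^{p-1}\|v_n-w_n\|\le L\sigma_n$. Hence the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_1,\mu/(qL)\}$ and has a positive limit. As $q>1$, there is $N$ with $\lambda_n\le q\lambda_{n+1}$ for $n\ge N$. For these $n$, the step size rule gives $\lambda_n\kappa_n\le\mu\sigma_n$.

Fix $z\in\Gamma$ and $n\ge N$, drop the index $n$, and write $x^+=x_{n+1}$. Pseudomonotonicity gives $\langle Aw,w-z\rangle\ge0$. Since $z\in T_n$, inequality (3) yields
$$\langle Jv-Jy,z-v\rangle\ge\lambda\langle Aw,v-z\rangle\ge\lambda\langle Aw,v-w\rangle .$$
Since $v\in T_n$, we also have $\langle Jw-Jy,v-w\rangle\ge-\lambda\langle Ay,v-w\rangle$. Applying (1) twice and then (2), we get
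$$\begin{aligned}\Delta(z,y)-\Delta(z,v)&=\Delta(v,w)+\Delta(w,y)+\langle Jv-Jy,z-v\rangle+\langle Jw-Jy,v-w\rangle\\&\ge\tau\sigma-\lambda\kappa\ \ge\ (\tau-\mu)\sigma .\end{aligned}\tag{5}$$

Next, expand $\Delta(z,v)$ and $\Delta(z,Tv)$ by (1) with middle point $x^+$, and average with weights $1-\delta$ and $\delta$. The pairings cancel because $Jx^+=(1-\delta)Jv+\delta JTv$. Thus
$$\begin{aligned}\Delta(z,v)&\ge(1-\delta)\Delta(z,v)+\delta\Delta(z,Tv)\\&=\Delta(z,x^+)+(1-\delta)\Delta(x^+,v)+\delta\Delta(x^+,Tv).\end{aligned}\tag{6}$$
Now (5), (6) and (2) give (4) with $c=\min\{\tau-\mu,\ \tau(1-b),\ \tau a\}$. □

**Lemma 2.** *Under Assumption 1, if $r_n\to0$ and $y_n\rightharpoonup x$ along a subsequence, then $x\in\Gamma$.*

**Proof.** All limits are taken along the subsequence. From $r_n\to0$ we get $w_n\rightharpoonup x$, $v_n\rightharpoonup x$ and $\|v_n-Tv_n\|\to0$. So $x\in C$, and $x\in F(T)$ by (C5). For each $u\in C$, inequality (3) gives
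$$\langle Aw_n,u-w_n\rangle\ge\big\langle\lambda_n^{-1}(Jy_n-Jw_n)+Aw_n-Ay_n,\ u-w_n\big\rangle\longrightarrow0. \tag{7}$$
The limit follows from $\|y_n-w_n\|\to0$, (F1), (C2) and $\inf\lambda_n>0$.

Suppose that $\langle Ax,u-x\rangle<0$ for some $u\in C$. By continuity, there is $t\in(0,1)$ such that $s=x+t(u-x)\in C$ satisfies $\langle As,u-x\rangle<0$. Then
$$\langle As,w_n-s\rangle\longrightarrow-t\langle As,u-x\rangle>0 .$$
For large $n$, pseudomonotonicity therefore gives $\langle Aw_n,w_n-s\rangle\ge0$, and so
$$\langle Aw_n,u-w_n\rangle\le\langle Aw_n,u-s\rangle\longrightarrow(1-t)\langle Ax,u-x\rangle<0$$
by (C3). This contradicts (7). □

**Theorem 1.** *Under Assumption 1, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $z=\Pi_\Gamma0$, the unique element of $\Gamma$ of least norm.*

**Proof.** Put
$$d_n=\Delta(z,x_n),\qquad\beta_n=\frac{\alpha_n}{1-\alpha_n},\qquad e_n=\frac{\theta_n}{\beta_n}(Jx_n-Jx_{n-1}).$$
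Then $\beta_n\to0$, $\sum\beta_n=\infty$ and $\|e_n\|\le\mu_n/\alpha_n\to0$. The definition of $y_n$ reads $Jx_n-Jy_n=\beta_n(Jy_n-e_n)$. Hence (1) and (2) give
$$d_n-\Delta(z,y_n)\ge\beta_n\langle Jy_n-e_n,y_n-z\rangle\ge\beta_n\big[\Delta(z,y_n)-\langle Jz-e_n,z-y_n\rangle\big].$$
Combining this with (4), we obtain
$$\Delta(z,y_n)+\frac{c\,r_n}{\beta_n}\ \le\ \frac{d_n-d_{n+1}}{\beta_n}+\langle Jz-e_n,z-y_n\rangle\qquad(n\ge N). \tag{8}$$

Fix $\varepsilon>0$ and let
$$S=\{n\ge N:\ d_n-d_{n+1}<\varepsilon\beta_n\}.$$
This set is infinite, because $d_n\ge0$ and $\sum\beta_n=\infty$. With $M=\sup_n\|Jz-e_n\|$, inequalities (8) and (2) give
$$\tau\|z-y_n\|^p+\frac{c\,r_n}{\beta_n}\le\varepsilon+M\|z-y_n\|\qquad(n\in S).$$
Since $p>1$, both $y_n$ and $r_n/\beta_n$ are bounded on $S$. In particular, $r_n\to0$ along $S$.

By Lemma 2, every weak subsequential limit $x$ of $\{y_n\}_{n\in S}$ lies in $\Gamma$, so $\langle Jz,z-x\rangle\le0$ by (3). By reflexivity and $e_n\to0$, the last term of (8) has upper limit at most $0$ along $S$. Thus (4) and (8) provide $m\in S$ such that
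$$d_{n+1}\le\Delta(z,y_n)\le2\varepsilon\qquad(n\in S,\ n\ge m).$$

For $n\ge m$ outside $S$, we have $d_{n+1}\le d_n$ by the definition of $S$. By induction, $d_n\le2\varepsilon$ for all $n>m$. Hence $d_n\to0$, and $x_n\to z$ by (2). □

Taking $T$ to be the identity gives the first corollary below. Taking $A=0$ and $C=E$ gives the second.

**Corollary 1.** *Assume (C1)–(C4) and $VI(C,A)\ne\emptyset$. Then Algorithm 1, with $x_{n+1}=v_n$, converges strongly to $\Pi_{VI(C,A)}0$.*

**Corollary 2.** *Let $E$ be as in Section 2, and assume (C4) and (C5). Define $\theta_n$ and $y_n$ as in Algorithm 1, and let $x_{n+1}=J^{-1}((1-\delta_n)Jy_n+\delta_nJTy_n)$. Then $x_n\to\Pi_{F(T)}0$ strongly.*

**Remark 1.** The proof relates to earlier work as follows.

**(a)** Examining only the indices where descent fails is Maingé's idea [9]. Related arguments appear in [10] and [13, Lemma 3.1], and these three are the closest precedents known to us. The simplification here comes from using the threshold $\varepsilon\beta_n$ in (8). The threshold makes $S$ infinite in all cases, so there is no case distinction and no recursion to solve. The left side of (8) supplies boundedness on $S$, the only place where it is needed. The same inequality then gives vanishing residuals and the final bound.

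**(b)** The inertial term appears only as the null sequence $e_n$. The estimates (18) and (19) of [1] are not needed, nor are its restrictions $\theta_n\le\theta<\tau_p$ and $\mu_n<p\tau_p/2^{p-1}$.

**(c)** The step size bound and (5) are the standard computations for this method (compare [1,3]). The equality in (6) is the known bias–variance identity for Bregman distances (compare [16]). It holds on all of $E$ and replaces the gauge inequality [1, Lemma 1], which applies on bounded sets.

**(d)** The customary proof of the variational part of Lemma 2 [11,12] sets aside the case $Ax=0$, bounds the norms of the operator values from below, perturbs the test point at each index, and ends with Minty's lemma. We apply Minty's device [17] of moving along a segment before passing to the limit, so a single test point $s\in C$ suffices.

**(e)** For $p>2$, condition (C2), which is inherited from [1], forces $A$ to be constant. Indeed, cutting a segment into $k$ equal parts gives $\|Ax-Ay\|\le Lk^{2-p}\|x-y\|^{p-1}$. Our proof does not use this fact.

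## 4. Examples

The following examples show that the two conditions made explicit in Assumption 1 cannot be dropped. In both, $E=C=\mathbb R$, $p=2$, $\tau=\frac12$, $A=0$, $\theta_n=0$, $\mu_n=\alpha_n^2/4$ and $x_0=x_1=\frac12$. The algorithm becomes
$$y_n=(1-\alpha_n)x_n,\qquad x_{n+1}=(1-\delta_n)y_n+\delta_nTy_n .$$
All hypotheses printed in [1] hold, and its stopping test $x_n=w_n=y_n$ is never met.

**Example 1** (demiclosedness). Let $Tx=(x+1)/2$ for $x<1$ and $Tx=2$ for $x\ge1$. Then $\Gamma=F(T)=\{2\}$ and $|Tx-2|\le|x-2|$ for all $x$. Take $\alpha_n=1/(n+1)$ and $\delta_n=\frac12$. Every condition of Assumption 1 holds except demiclosedness. Since $T$ maps $(0,1)$ into itself, all iterates lie in $(0,1)$ and cannot converge to $2$.

**Example 2** (the bound $b<1$). Let $Tx=2-x$, an isometry with $\Gamma=F(T)=\{1\}$. For $k\ge1$, put $t_k=1/(k+6)$ and
$$\alpha_{2k-1}=6t_k,\qquad\alpha_{2k}=\frac{2t_k}{3+4t_k},\qquad\delta_{2k-1}=\frac{1+5t_k}{1+6t_k},\qquad\delta_{2k}=\frac{1+t_k}{1+2t_k}.$$
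Then $\delta_n\in(\frac12,1)$, and every condition of Assumption 1 holds except $\sup_n\delta_n<1$. Since $x_{n+1}=y_n+2\delta_n(1-y_n)$, induction gives
$$x_{2k-1}=\tfrac12,\qquad y_{2k-1}=\tfrac12-3t_k,\qquad x_{2k}=\tfrac32+2t_k,\qquad y_{2k}=\tfrac32+t_k .$$
Thus $\{x_n\}$ diverges. For the corresponding failure of Halpern's iteration without averaging, see Suzuki [18].

## 5. Conclusions

Under Assumption 1, the method of [1] converges strongly to the common solution of least norm. The proof consists of a one-step estimate, a direct identification of weak cluster points, and an application of (8) to the steps that make little progress. Assumption 1 adds to the printed hypotheses of [1] only two conditions, both used in the original proof, and the theorem fails if either is removed.

## References

1. Maluleka, R.; Ugwunnadi, G.C.; Aphane, M. Inertial method for solving pseudomonotone variational inequality and fixed point problems in Banach spaces. *Axioms* **2023**, 12, 960. (The source paper. The copy used lacks its front matter, so these bibliographic details are from memory.)
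2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, 12, 747–756.
3. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, 148, 318–335.
4. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, 73, 957–961.
5. Kraikaew, R.; Saejung, S. Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. *J. Optim. Theory Appl.* **2014**, 163, 399–412.
6. Nilsrakoo, W.; Saejung, S. Strong convergence theorems by Halpern–Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.* **2011**, 217, 6577–6586.
7. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628, **2012**.
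8. Xu, H.K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, 66, 240–256.
9. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, 16, 899–912.
10. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, 75, 742–750.
11. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, 176, 399–409.
12. Shehu, Y.; Iyiola, O.S.; Li, X.-H.; Dong, Q.-L. Convergence analysis of projection method for variational inequalities. arXiv:2101.09081.
13. Barros, P.; Behling, R.; Guigues, V.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, **2026**.
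14. Cioranescu, I. *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*; Kluwer: Dordrecht, 1990.
15. Schöpfer, F.; Schuster, T.; Louis, A.K. An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Problems* **2008**, 24, 055008.
16. Banerjee, A.; Merugu, S.; Dhillon, I.S.; Ghosh, J. Clustering with Bregman divergences. *J. Mach. Learn. Res.* **2005**, 6, 1705–1749.
17. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, 29, 341–346.
18. Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math.* **2009**, 92, 602–613.
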